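\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Public Help Information for the Wire-tap Channel with Noiseless Feedback:
New Bounds and Cases Where They Meet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The wiretap channel with noiseless feedback (WTC-NF) is the basic model for secrecy when
the transmitter privately observes the legal receiver's output. The secret key scheme of
Ahlswede and Cai is optimal for physically degraded channels. Dai and Luo proposed adding
Wyner-Ziv help information to it, but we show that the rate they state is not achievable
in general. For finite alphabets, we give a valid scheme in which the help travels in a
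public layer, and an upper bound with a secrecy term of the same form. Each bound is at
least as good as its Ahlswede-Cai counterpart, and is strictly better for some channels.
The new bounds meet under explicit conditions. These hold on a nonempty open set of
channels whose secrecy capacity lies strictly between the two Ahlswede-Cai bounds. For
independent binary symmetric channels with crossover probabilities in $(0,1/2)$, we give a
necessary condition and a sufficient condition for secrecy at the full main channel
capacity. The two coincide when the wiretapper's noise is small enough.
\end{abstract}

\begin{IEEEkeywords}
Feedback, secrecy capacity, superposition coding, wiretap channel, Wyner-Ziv coding.
\end{IEEEkeywords}

\section{Introduction}

The theory of secure transmission over noisy channels begins with Wyner \cite{Wy}. In his
model the input $X$, the legal receiver's output $Y$ and the wiretapper's output $Z$ form
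a Markov chain $X\to Y\to Z$. Csisz\'ar and K\"orner \cite{CK} dropped this assumption and
found the secrecy capacity
\begin{equation}
C_s=\max_{P(u,x)}[I(U;Y)-I(U;Z)].
\end{equation}

Ahlswede and Cai \cite{AC} then let the transmitter see the past values of $Y$, which gives
the wiretap channel with noiseless feedback (WTC-NF). They extracted a key from the
feedback and showed that the secrecy capacity $C_s^f$ lies between
\begin{align}
R_s&=\max_{P(u,x)}\min\{I(U;Y),\ [I(U;Y)-I(U;Z)]^++H(Y|Z,U)\},\label{ac-in}\\
C_s^{out}&=\max_{P(x)}\min\{I(X;Y),\ H(Y|Z)\}.\label{ac-out}
\end{align}
The bounds agree if $X\to Y\to Z$ or $X\to Z\to Y$. Key generation was later applied to
rate limited feedback by Ardestanizadeh et al.\ \cite{AFJK} and to generalized feedback by
Bassi, Piantanida and Shamai \cite{BPS}. Conditionally independent outputs were studied by
Dai et al.\ \cite{DVLM}, who state a capacity result for a more capable main channel; we do
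not use it. Czap et al.\ \cite{CPFD} solved the erasure channel with public
acknowledgments, a WTC-NF for which (\ref{ac-out}) is not tight.

Our starting point is the idea of Dai and Luo \cite{DL} that the feedback should also
produce a Wyner-Ziv \cite{WZ} description $V$, which helps the legal receiver to decode.
Their main result \cite[Theorem 2]{DL} states that
\begin{equation}\label{dl}
R_s^*=\max_{P(u,x)P(v|u,y)}\min\{I(U;Y),\ [I(U;Y,V)-I(U;Z)]^++H(Y|Z,U)\}
\end{equation}
is achievable. \emph{This statement is false.} Let $Z=Y$ be the output of a binary
symmetric channel with crossover probability $p\in(0,1/2)$, so that $C_s^f=0$. A uniform
$U=V=X$ gives $R_s^*\ge\min\{1-h(p),h(p)\}>0$, where $h$ is the binary entropy. The proof
in \cite{DL} counts the help index as fresh entropy, although it is computed from the
previous block. In fact $U=V=X$ gives $R_s^*\ge C_s^{out}$ on every channel. Thus no valid
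lower bound can exceed (\ref{dl}), and the bound to be improved is (\ref{ac-in}).

We show that help information does improve (\ref{ac-in}), even after its leakage is
accounted for. The secrecy term becomes
\begin{equation}\label{phi}
\Phi(U,V)=I(U;Y,V)-I(U;Z,V)+H(Y|Z,U,V),
\end{equation}
in which the wiretapper also knows $V$. Our results, all for finite alphabets, are as
follows.
\begin{itemize}
\item If a public layer $Q$ can carry the help, in the sense that
$I(V;U,X|Y,Q)\le I(Q;Y)$, then the rate
$\min\{I(U;Y)-I(V;X|Q,U,Y),\ \Phi(U,(Q,V))\}$ is achievable (Theorem \ref{T1}).
\item The same functional $\Phi$ gives an upper bound on $C_s^f$ that strengthens
(\ref{ac-out}) (Theorem \ref{T2}).
\item Under the conditions of Theorem \ref{T3} the two bounds meet. This yields $C_s^f$
for an explicit family with ternary input (Theorem \ref{T5}), and on an open set of
channels with $R_s<C_s^f<C_s^{out}$ (Theorem \ref{T6}).
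\item For the binary example of \cite{DL}, we narrow from both sides the range of
parameters in which it is undecided whether secrecy costs any rate (Theorem \ref{T4}).
\end{itemize}

The gain has a simple explanation. The transmitter knows which symbols were received in
error. Suppose that it announces the correct values of these symbols, mixed with the values
of some correctly received ones. The legal receiver learns the whole input. The wiretapper
cannot tell which of the announced symbols were in error, and she still has her own noise
on the other symbols. Hence both channel noises contribute to the key.

Several ingredients come from earlier work. Wyner-Ziv update information was used for
broadcast channels with feedback by Shayevitz and Wigger \cite{SW}. A superposition layer
carrying a description of the feedback appears in \cite{BPS}, where it serves key agreement
and not the decoding of $U$. Our converse uses the sum identity of \cite{CK}, with an
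auxiliary variable that depends on both legitimate terminals, as in the key agreement bound
of Gohari and Anantharam \cite{GA}. It also extends the key balance argument of
\cite{CPFD} beyond erasure channels.

Section \ref{sec2} collects the tools. Section \ref{sec3} gives the model and the two
bounds, and Section \ref{sec4} proves the lower bound. Section \ref{sec5} gives the
capacity results, Section \ref{sec6} treats the examples, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notations and Basic Lemmas}

All alphabets are finite and logarithms have base $2$. The channel is $W(y,z|x)$, and the
main channel $W(y|x)$ has capacity $C$. The outputs $Y$ and $Z$ are the $Y_1$ and $Y_2$ of
\cite{DL}. We write $D(\cdot\|\cdot)$ for relative entropy,
$a\star b=a(1-b)+(1-a)b$, and $\emptyset$ for a constant random variable (RV). By the
support lemma \cite{EK}, $|\mathcal U|\le|\mathcal X|+2$ suffices in (\ref{ac-in}). The
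chain rule gives two more forms of (\ref{phi}):
\begin{equation}\label{phi2}
\Phi(U,V)=H(Y|Z,V)-I(U;Z|Y,V)=H(Z|Y,U,V)+H(Y|V)-H(Z|V).
\end{equation}

A \emph{protocol} of length $N$ consists of a finite RV $A$, private randomness $\omega$
independent of $A$, and inputs $X_i=f_i(A,\omega,Y^{i-1})$. We do not require that $A$ be
decodable.

\begin{lemma}[Block form of the bound of \cite{AC}]\label{L1}
Every protocol satisfies
\[
NC_s^f\ge\min\{I(A;Y^N),\ H(Y^N|Z^N)-I(A;Z^N|Y^N)\}.
\]
\end{lemma}
\begin{IEEEproof}
Regard $N$ channel uses as one use of a memoryless channel with outputs $(Y^N,Z^N)$, whose
input is a list $\sigma$ of maps $\mathcal Y^{i-1}\to\mathcal X$, $1\le i\le N$. A feedback
code for that channel is a feedback code for $W$. The pair $(A,\omega)$ determines
$\sigma$, and $A\to\sigma\to(Y^N,Z^N)$. Apply the lower bound (\ref{ac-in}) with $U=A$,
drop the positive part, and use (\ref{phi2}) with $V=\emptyset$.
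\end{IEEEproof}

\begin{lemma}[Constant composition codes {\cite[Ch.~10]{CKbook}}]\label{L2}
Fix a channel $P(y|q)$, a rational distribution $P(q)$ and a rate below $I(Q;Y)$. As
$n\to\infty$ through lengths for which $P(q)$ is a type, there are codes of that rate with
all codewords of type $P(q)$ and maximal error probability $o(1)$.
\end{lemma}

\subsection{Wyner-Ziv Coding and the Entropies It Leaves}

Consider a joint distribution
\begin{equation}\label{law}
P(q,u)P(x|u)W(y,z|x)P(v|q,u,x,y).
\end{equation}
Suppose that $P(q)$ is rational, and fix $\bar q^n$ of type $P(q)$. Let
$(U_i,X_i,Y_i,Z_i)$, $1\le i\le n$, be independent with laws $P(u,x,y,z|\bar q_i)$.

\begin{lemma}\label{L3}
For $\epsilon>0$ and large $n$ there are an index $L=L(U^n,X^n,Y^n)\in\mathcal L$ and a bin
index $F=F(L)\in\mathcal F$ such that
\[
\log|\mathcal L|\le n(I(V;U,X,Y|Q)+\epsilon),\qquad
\log|\mathcal F|\le n(I(V;U,X|Y,Q)+\epsilon),
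\]
and $L$ can be recovered from $(F,Y^n)$ with error probability $o(1)$. Moreover, for any
sublists $E_1,E_2$ of $E=(U,X,Y,Z)$,
\begin{equation}\label{pin}
-n\epsilon-o(n)\le H(E_1^n|E_2^n,L)-nH(E_1|E_2,Q,V)\le o(n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
On each set of positions where $\bar q_i$ is constant, use the covering and binning
construction of Wyner and Ziv \cite{WZ}, \cite[Sec.~11.3]{EK}, with source $(U,X,Y)$ and
side information $Y$. Let the typicality parameter tend slowly to zero. This gives the
stated rates and error probability, and codewords $v^n(L)$ such that the joint type of
$(\bar q^n,U^n,X^n,Y^n,v^n(L))$ converges in probability to $P$. Given $(U^n,X^n,Y^n)$, the
$Z_i$ are independent with laws $W(z|X_i,Y_i)$. By the law of large numbers, the
convergence therefore holds with $Z^n$ included.

Let $J$ be an independent uniform index in $\{1,\ldots,n\}$. The law of
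$(\bar q_J,E_J,v_J(L))$, where $E_J=(U_J,X_J,Y_J,Z_J)$, is the expected joint type. Hence
\[
H(E_1^n|E_2^n,L)\le nH(E_{1,J}|E_{2,J},\bar q_J,v_J(L))=nH(E_1|E_2,Q,V)+o(n),
\]
which is the upper estimate. Since $I(V;E|Q)=I(V;U,X,Y|Q)$, we also have
\[
H(E^n|L)\ge nH(E|Q)-\log|\mathcal L|\ge nH(E|Q,V)-n\epsilon .
\]
Write $H(E^n|L)=H(E_2^n|L)+H(E_1^n|E_2^n,L)+H(E^n|E_1^n,E_2^n,L)$ and apply the upper
estimate to the first and third terms. This gives the lower estimate.
\end{IEEEproof}

\section{Model Formulation and the Main Results}\label{sec3}

The message $M$ is uniform on a finite set $\mathcal M$. At time $i\le N$ the transmitter
sends $X_i=f_i(M,\omega,Y^{i-1})$, where $\omega$ is private randomness independent of $M$.
Given $M$, $\omega$, the past and $X_i$, the pair $(Y_i,Z_i)$ has law $W(\cdot,\cdot|X_i)$.
The legal receiver estimates $M$ from $Y^N$ with average error probability $P_e$. A rate
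$R$ is achievable if for every $\epsilon>0$ some code satisfies
\begin{equation}\label{def}
\tfrac1N\log|\mathcal M|\ge R-\epsilon,\qquad \tfrac1NH(M|Z^N)\ge R-\epsilon,\qquad
P_e\le\epsilon.
\end{equation}
The supremum of the achievable rates is $C_s^f$.

\begin{theorem}\label{T1}
For every distribution (\ref{law}) such that
\begin{equation}\label{flow}
I(V;U,X|Y,Q)\le I(Q;Y),
\end{equation}
we have
\begin{equation}\label{inner}
C_s^f\ge\min\{I(U;Y)-I(V;X|Q,U,Y),\ \Phi(U,(Q,V))\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Each block is described by Lemma \ref{L3}, and the bin index is sent in the $Q$ layer of
the next block. Given all the public indices, the blocks are independent, so both terms of
Lemma \ref{L1} can be evaluated block by block. Section \ref{sec4} gives the details.
\end{IEEEproof}

For the converse, let $\rho_1,\rho_2\in(0,1]$ be constants such that
\begin{equation}\label{rho}
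I(T;Y)\le\rho_1I(T;Y,Z),\qquad I(T;Z)\le\rho_2I(T;Y,Z)
\end{equation}
for all distributions $P(t,x)W(y,z|x)$. The choice $\rho_1=\rho_2=1$ is always valid. Put
$\kappa=(1-\rho_1)(1-\rho_2)/\rho_1$.

\begin{theorem}\label{T2}
With the supremum taken over all distributions $P(u,x)W(y,z|x)P(v|u,x,y)$,
\begin{equation}\label{outer}
C_s^f\le\sup\min\Big\{I(U;Y),\ \Phi(U,V),\ \frac{H(Y|Z)}{1+\kappa}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{appA}.
\end{IEEEproof}

\begin{remark}
The bounds relate to earlier ones as follows.
\begin{itemize}
\item Take $V=\emptyset$ in Theorem \ref{T1}. The choices $Q=\emptyset$ and $Q=U$ together
give $R_s$. Clearly (\ref{outer}) is at most $C_s^{out}$.
\item With noiseless feedback, the bound of \cite[Theorem 1]{BPS} is at most the case
$V=\emptyset$ of Theorem \ref{T1}, since its key term is at most $H(Y|Z,U)$. That case
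equals $R_s$ when one output is less noisy than the other. So the gains over $R_s$ obtained
from Theorems \ref{T4} and \ref{T5} are also gains over \cite{BPS}.
\item Let $X$ be binary and pass through independent erasure channels with erasure
probabilities $\delta_1,\delta_2\in(0,1)$. Let the wiretapper also see the legal receiver's
erasure pattern. Then $\rho_i=(1-\delta_i)/(1-\delta_1\delta_2)$ is valid, and
(\ref{outer}) gives
$C_s^f\le(1-\delta_1)\delta_2(1-\delta_1\delta_2)/(1-\delta_1\delta_2^2)$. This is the
capacity found in \cite[Corollary 1]{CPFD}. We do not claim that Theorem \ref{T1} attains
it.
\item No cardinality bounds are claimed in Theorems \ref{T1} and \ref{T2}. Section
\ref{sec5} derives an upper bound with bounded alphabets.
\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{T1}}\label{sec4}

If $C=0$ there is nothing to prove. Otherwise, mix the given distribution, with a small
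weight, with one in which $Q=U=X$ achieves $C$ and $V=\emptyset$. Include the mixing flag
in $Q$ and $U$. This makes (\ref{flow}) strict and changes (\ref{inner}) arbitrarily
little. By continuity we may also assume that $P(q)$ is rational. Choose $\epsilon>0$ with
\[
R_0=I(Q;Y)-I(V;U,X|Y,Q)-2\epsilon>0 .
\]
We construct a protocol with $B+1$ blocks of length $n$. The number $B$ is fixed while
$n\to\infty$.

\subsection{Coding Strategy}

\emph{Code-book generation}: Take $\bar q^n$ and the maps $L,F$ from Lemma \ref{L3}. Take
from Lemma \ref{L2} codewords $q^n(s,f)$ of type $P(q)$, where
$1\le s\le\lceil2^{nR_0}\rceil$ and $f\in\mathcal F$. This is possible because their rate
is at most $I(Q;Y)-\epsilon+o(1)$. For each $(s,f)$ fix a permutation of the positions that
carries $\bar q^n$ to $q^n(s,f)$.

\emph{Encoding strategy}:
\begin{itemize}
\item Before transmission, draw uniform indices $S_1,\ldots,S_B$, and pairs of sequences
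$(\bar U_b,\bar X_b)$, $b\le B+1$, with law $\prod_iP(u_i,x_i|\bar q_i)$. All these draws
are independent. Give $F_0$ and $S_{B+1}$ fixed values. Put $A=(S_b,\bar U_b)_{b\le B}$.
The remaining randomness is private.
\item In block $b$, send $\bar X_b$ rearranged by the permutation of $(S_b,F_{b-1})$. Let
$\bar Y_b$ and $\bar Z_b$ be the outputs with this permutation undone.
\item After block $b\le B$, use the feedback to compute
$L_b=L(\bar U_b,\bar X_b,\bar Y_b)$ and $F_b=F(L_b)$.
\end{itemize}
Given $S_1,\ldots,S_B$ and all earlier blocks, the tuple
$(\bar U_b,\bar X_b,\bar Y_b,\bar Z_b)$ has the law assumed in Lemma \ref{L3}, whichever
permutation is used. Hence \emph{these $B+1$ tuples and $S_1,\ldots,S_B$ are mutually
independent.}

\emph{Decoding strategy}: Given $(S_b,F_{b-1})=(s,f)$, the legal receiver's block $b$ is
distributed as the output of $P(y|q)$ with input $q^n(s,f)$. He therefore decodes every
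$(S_b,F_{b-1})$ and undoes the permutations. He then recovers $L_b$ from $(F_b,\bar Y_b)$.
The total error probability is $o(1)$.

\subsection{Equivocation Analysis}

Let $\mathbf Y$ and $\mathbf Z$ be the outputs of all blocks, and let
$G=(S_b,L_b)_{b\le B}$. Fano's inequality gives $H(G|\mathbf Y)=o(n)$. Note that $G$
determines all $B+1$ permutations. In each of the next three chains, step (a) uses the
independence stated above and step (b) uses (\ref{pin}). First,
\begin{align}
I(A;\mathbf Y)&\ge I(A;\mathbf Y,G)-o(n)
\overset{(a)}{=}\sum_{b=1}^B[H(S_b)+I(\bar U_b;\bar Y_b,L_b)]-o(n)\nonumber\\
&\overset{(b)}{\ge}nB[R_0+I(U;Y,V|Q)]-o(n)\nonumber\\
&=nB[I(U;Y)-I(V;X|Q,U,Y)-2\epsilon]-o(n).\label{e1}
\end{align}
The last line uses $I(Q;Y)+I(U;Y|Q)=I(U;Y)$ and the chain rule for $I(V;U,X|Y,Q)$. Second,
\begin{align}
H(\mathbf Y|\mathbf Z)&\ge H(\mathbf Y|\mathbf Z,G)
\overset{(a)}{\ge}\sum_{b=1}^BH(\bar Y_b|\bar Z_b,L_b)\nonumber\\
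&\overset{(b)}{\ge}nB[H(Y|Z,Q,V)-\epsilon]-o(n).\label{e2}
\end{align}
Third,
\begin{align}
I(A;\mathbf Z|\mathbf Y)&\le I(A;\mathbf Z|\mathbf Y,G)+H(G|\mathbf Y)
\overset{(a)}{=}\sum_{b=1}^BI(\bar U_b;\bar Z_b|\bar Y_b,L_b)+o(n)\nonumber\\
&\overset{(b)}{\le}nB[I(U;Z|Y,Q,V)+\epsilon]+o(n).\label{e3}
\end{align}
By (\ref{phi2}), (\ref{e2}) and (\ref{e3}),
\[
H(\mathbf Y|\mathbf Z)-I(A;\mathbf Z|\mathbf Y)\ge nB[\Phi(U,(Q,V))-2\epsilon]-o(n).
\]
Insert this and (\ref{e1}) into Lemma \ref{L1} with $N=n(B+1)$. Letting $n\to\infty$, then
$B\to\infty$, and then $\epsilon\to0$ proves Theorem \ref{T1}.

\section{Capacity Results for the Non-degraded WTC-NF}\label{sec5}

For an input distribution $P$, write $I(P)=I(X;Y)$ and
\begin{equation}\label{gamma}
\Gamma(P)=\max_{P(v|x,y)}\Phi(X,V)=H(Z|X,Y)+\max_{P(v|x,y)}[H(Y|V)-H(Z|V)].
\end{equation}
By the support lemma, $|\mathcal V|\le|\mathcal X||\mathcal Y|$ suffices. Hence $\Gamma$ is
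jointly continuous in $(W,P)$. It is concave in $P$, because $V$ may contain a time sharing
RV.

We shall assume that a finite constant $\eta\ge0$ satisfies
\begin{equation}\label{eta}
I(X;Z|Y)\le\eta I(X;Y)\quad\text{for every input distribution.}
\end{equation}
Such a constant exists if all $W(y,z|x)$ are positive and the rows of the main channel are
distinct, and one constant then serves all nearby channels. To see this, put
$\tau=1-\max_xP(x)$. Then
$I(X;Y,Z)\le\tau\max_{x,x'}D(W(\cdot,\cdot|x)\|W(\cdot,\cdot|x'))$. Pinsker's inequality,
applied to the two most likely inputs, gives $I(X;Y)\ge\tau\nu^2/(4|\mathcal X|)$, where
$\nu$ is the least $\ell_1$ distance between two rows of the main channel.

Call $P$ \emph{admissible} if there is a function $Q$ of $X$ such that $H(X|Q)\le I(P)$ and
some maximizing $V$ in (\ref{gamma}) determines $Q$.

\begin{theorem}\label{T3}
Assume (\ref{eta}). Then
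\begin{equation}\label{outer2}
C_s^f\le\max_P\min\Big\{I(P),\ \frac{\Gamma(P)+\eta I(P)}{1+\eta}\Big\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $C_s^f=C$ only if $\Gamma(P)\ge C$ for some capacity achieving $P$. If this $P$
is admissible, the condition is also sufficient.
\item[(b)] If some maximizer of $\Gamma+\eta I$ satisfies $\Gamma\ge I$, and some maximizer
of $\min\{I,\Gamma\}$ is admissible, then
\begin{equation}\label{cap}
C_s^f=\max_P\min\{I(P),\Gamma(P)\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In Theorem \ref{T2} we have $V\to(X,Y)\to Z$ and
$H(Z|Y,U,V)\le H(Z|X,Y)+I(X;Z|Y,U)$. Apply (\ref{eta}) for each value of $U$. By
(\ref{phi2}),
\[
\Phi(U,V)\le\Gamma(P)+\eta I(X;Y|U)=\Gamma(P)+\eta I(P)-\eta I(U;Y).
\]
Now $\min\{I(U;Y),\Phi\}\le(\Phi+\eta I(U;Y))/(1+\eta)$ and $I(U;Y)\le I(P)$. This proves
(\ref{outer2}), and with it the necessity in (a).

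If $P$ is admissible, take its $Q$ and $V$, and put $U=X$. Then
\[
I(V;X|Y,Q)\le H(X|Q)-I(X;Y|Q)\le I(X;Y)-I(X;Y|Q)=I(Q;Y).
\]
So Theorem \ref{T1} achieves $\min\{I(P),\Gamma(P)\}$. This gives the sufficiency in (a)
and the achievability in (b).

For the converse in (b), let $P_\eta$ be the stated maximizer of $\Gamma+\eta I$. If
$\Gamma(P)\ge I(P)$, the minimum in (\ref{outer2}) equals $\min\{I(P),\Gamma(P)\}$.
Otherwise the segment from $P$ to $P_\eta$ contains a point $P'$ with $\Gamma(P')=I(P')$.
By concavity, $\Gamma+\eta I$ is at least as large at $P'$ as at $P$. So the minimum in
(\ref{outer2}) at $P$ is at most $I(P')=\Gamma(P')$.
\end{IEEEproof}

The next lemma is used to check admissibility. Its second part shows that neither receiver
needs to observe $Q$ without noise.

\begin{lemma}\label{L4}
Let $Q$ be a function of $X$ which, under a channel $W_0$, is also a function of $Z$.
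\begin{enumerate}
\item[(a)] For $W_0$ and every $P$, some maximizing $V$ in (\ref{gamma}) determines $Q$.
\item[(b)] Suppose also that $W_0(y,z|x)=W_0(y|x)W_0(z|x)$, that all $W_0(y|x)$ are
positive, and that $P_0$ has full support. Then for all $(W,P)$ close enough to
$(W_0,P_0)$, every maximizing $V$ determines $Q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Replacing $V$ by $(Q,V)$ changes $H(Y|V)-H(Z|V)$ by $I(Q;Z|V)-I(Q;Y|V)$. Under $W_0$ this
equals $H(Q|Y,V)\ge0$, which proves (a). Part (b) is proved in Appendix \ref{appB}.
\end{IEEEproof}

\section{Binary Example}\label{sec6}

\subsection{Independent Binary Symmetric Channels}

As in \cite{DL}, let $Y$ and $Z$ be the outputs of independent binary symmetric channels
with crossover probabilities $p_1,p_2\in(0,1/2)$. Put $h_i=h(p_i)$. Then $C=1-h_1$ and
$C_s^{out}=\min\{C,h(p_1\star p_2)\}$. The equality $I(U;Y)=C$ forces $X$ to be uniform and
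determined by $U$. Hence
\begin{equation}\label{acfull}
R_s=C\quad\text{if and only if}\quad\max\{h_1,h_2\}\ge1-h_1 .
\end{equation}
Define
\begin{gather*}
r=\max\{p_1,\ 1-2^{-h_2}\},\qquad d=p_1\log\frac{p_1}{r}+(1-p_1)\log\frac{1-p_1}{1-r},\\
a=1-2p_1,\qquad b=1-2p_2,\qquad j=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}.
\end{gather*}

\begin{lemma}\label{L5}
$\Gamma(P)\le h_1+d$ for every $P$, with equality for the uniform input.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\log\frac{1-r}{r}>0$, and let $g(s)=\log\frac1{1-r}+\lambda s$ be the tangent
to $h$ at $r$. Then $g(p_1)=h_1+d$ and $g(0)\ge h_2$. For an arbitrary law of a binary pair
$(X,Y)$, put $\alpha=\Pr\{X=1\}$, $\beta=\Pr\{Y=1\}$ and
$s=\Pr\{X\ne Y\}\ge|\alpha-\beta|$. We claim that
\begin{equation}\label{tangent}
h_2+h(\beta)-h(\alpha\star p_2)\le g(s).
\end{equation}
By symmetry assume $\alpha\le1/2$. If $\alpha\ge r$, then $0\le h'(\alpha)\le\lambda$. So
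$h(\beta)\le h(\alpha)+\lambda s\le h(\alpha\star p_2)+\lambda s$, and (\ref{tangent})
follows. If $\alpha\le r$, then $h(\beta)\le g(\beta)\le g(s)+\lambda\alpha$, and it
suffices to show $h(\alpha\star p_2)-h_2\ge\lambda\alpha$. This holds at $\alpha=0$. It
holds at $\alpha=r$ because $h(r\star p_2)-h_2\ge h(r)-g(0)=\lambda r$. By concavity it
holds in between. Apply (\ref{tangent}) to the law of $(X,Y)$ given $V=v$ and average over
$v$. Since $s$ averages to $p_1$, we get $\Gamma(P)\le g(p_1)$.

Now let $X$ be uniform. Mark the symbol if $Y\ne X$, and mark it with probability
$p_1(1-r)/(r(1-p_1))$ if $Y=X$. Let $V^*=X$ on marked symbols and $V^*=\bot$ on the others.
A mark has probability $p_1/r$, and a marked symbol is in error with probability $r$. Given
$V^*=\bot$, both $Y$ and $Z$ are uniform. Therefore
\[
\Phi(X,V^*)=h_2+\frac{p_1}{r}(h(r)-h_2).
\]
If $r=p_1$, this is $h_1=g(p_1)$. Otherwise $h_2=g(0)$, and it is
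$g(0)+\lambda p_1=g(p_1)$.
\end{IEEEproof}

\begin{theorem}\label{T4}
Let $p_1,p_2\in(0,1/2)$.
\begin{enumerate}
\item[(a)] $C_s^f\ge\min\{1-h_1,\ h_1+(1-h_1)d\}$.
\item[(b)] If $h_1+d<1-h_1$, then $C_s^f<1-h_1$. In particular, when
$h_2\le\log\frac1{1-p_1}$, we have $C_s^f=1-h_1$ if and only if $h_1\ge1/2$.
\item[(c)] $C_s^f\le h(p_1\star p_2)/(1+\kappa)$, where
$\kappa=(j-a^2)(j-b^2)/(ja^2)>0$.
\item[(d)] If $p_1\le p_2$ and $h_2<1-h_1$, then $C_s^f>R_s$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $U=X$ be uniform. Using an independent coin, let $(Q,V)=(X,\bot)$ with probability
$h_1$, and $(Q,V)=(\bot,V^*)$ otherwise. Since $(V^*,Y)$ determines $X$, we have
$I(V;X|Y,Q)=(1-h_1)h_1=I(Q;Y)$. Also $\Phi(X,(Q,V))=h_1^2+(1-h_1)(h_1+d)$. Apply Theorem
\ref{T1}.

(b) The channel is positive and has distinct rows, so (\ref{eta}) holds. Apply Theorem
\ref{T3}(a) and Lemma \ref{L5}. In the special case, $r=p_1$ and $d=0$, and part (a) gives
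the sufficiency.

(c) Write the symbols as $\pm1$ and let $\theta=\mathbb EX$, so that
$P(y,z)=\frac14(1+abyz+\theta(ay+bz))$. The second derivatives of $H(Y)$ and $H(Y,Z)$ in
$\theta$, measured in nats, are $-J_Y$ and $-J_{YZ}$, where
\[
J_Y=\frac{a^2}{1-a^2\theta^2},\qquad J_{YZ}=\mathbb E\frac{\sigma}{1-\sigma\theta^2},
\]
and $\sigma=\big(\frac{a\pm b}{1\pm ab}\big)^2$ with probability $\frac{1\pm ab}2$. We have
$\mathbb E\sigma=j$ and $j-a^2=b^2(1-a^2)^2/(1-a^2b^2)>0$. Jensen's inequality gives
$J_{YZ}\ge j/(1-j\theta^2)\ge(j/a^2)J_Y$. So $(a^2/j)H(Y,Z)-H(Y)$ is concave in $\theta$,
and (\ref{rho}) holds with $\rho_1=a^2/j<1$. Likewise it holds with $\rho_2=b^2/j<1$. Apply
Theorem \ref{T2} with $H(Y|Z)\le h(p_1\star p_2)$.

(d) We apply Lemma \ref{L1} to a protocol whose second input is independent of the first
output, as in posterior matching \cite{SF}. Let $U$ attain $R_s$. We have $R_s>0$, and
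$R_s<C$ by (\ref{acfull}). Since $p_1\le p_2$, we have
$R_s=\min\{I(U;Y),\Phi(U,\emptyset)\}$. With $\pm1$ symbols, put
\[
\zeta(u)=\mathbb E[Z|u]-\mathbb EZ,\qquad \xi(u,y)=\mathbb E[Z|u,y]-\mathbb E[Z|y].
\]
Then $\mathbb E\zeta^2>0$ because $U$ and $X$ are dependent. Also $\mathbb E\xi^2>0$,
because $I(U;Z|Y)\ge(1/\rho_1-1)I(U;Y)>0$.

Draw $U_1$ from $P(u)$. Independently draw a table whose $(u,y)$ entry has law
$P(u')[1+\zeta(u')\xi(u,y)/4]$. Let $A$ consist of $U_1$ and the table, and let $U_2$ be
the $(U_1,Y_1)$ entry. Generate $X_i$ from $U_i$ by $P(x|u)$ with fresh randomness. Since
$\mathbb E[\xi(U_1,Y_1)|Y_1]=0$, the RV $U_2$ has law $P(u)$ and is independent of $Y_1$.
Thus $H(Y^2)=2H(Y)$, $H(Y^2|A)=2H(Y|U)$ and $H(Y^2,Z^2|A)=2H(Y,Z|U)$. By (\ref{phi2}), the
two terms of Lemma \ref{L1} are
\[
2I(U;Y)\quad\text{and}\quad2\Phi(U,\emptyset)+I(Z_1;Z_2).
\]
Here $I(Z_1;Z_2)>0$, since $\mathrm{Cov}(Z_1,Z_2)=\frac14\mathbb E\zeta^2\,\mathbb E\xi^2$.
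Run $k$ independent copies, followed by one use with a uniform input that is appended to
$A$. The two terms are then at least $2kR_s+C$ and $2kR_s+kI(Z_1;Z_2)+h_2$. Both exceed
$(2k+1)R_s$ for large $k$.
\end{IEEEproof}

By (c) and (d), neither Ahlswede-Cai bound is tight when $p_1\le p_2$ and
$h(p_1\star p_2)\le1-h_1$, although the main channel is then more capable.

For a numerical comparison let $p_1=0.1$, so that $C\approx0.5310$. Part (a) gives
$C_s^f=C$ if $d\ge0.1168$, and part (b) gives $C_s^f<C$ if $d\le0.0620$. The quantity $d$
is nondecreasing in $p_2$, with $d\approx0.0618$ at $p_2=0.063$ and $d\approx0.1176$ at
$p_2=0.09$. We obtain the following ranges.
\begin{center}
\begin{tabular}{l|c|c}
$p_1=0.1$ & $C_s^f<C$ is proved for & $C_s^f=C$ is proved for\\\hline
Bounds (\ref{ac-in}) and (\ref{ac-out}) & $p_2<0.0257\ldots$ & $p_2\ge0.1205\ldots$\\
Theorem \ref{T4} & $p_2\le0.063$ & $p_2\ge0.09$
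\end{tabular}
\end{center}
In particular, the claim in \cite{DL} that $C_s^f=C_s^{out}$ for all $p_2$ when $p_1=0.1$
does not hold.

\subsection{The Binary Channel with an Idle Input}

Add a third input $*$ to the binary example. On this input the wiretapper receives $*$, and
the legal receiver gets one of $m$ new letters, chosen uniformly.

\begin{theorem}\label{T5}
For $0<p_1\le p_2<1/2$ and $m\ge6$,
\begin{equation}\label{idle}
C_s^f=\max_{0\le t\le1}\min\{h(t)+t(1-h_1),\ t(h_1+d)+(1-t)\log m\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $t=\Pr\{X\ne*\}$, and let $Q$ indicate whether $X=*$. Since $Q$ is a function of each
output, $H(Y|V)-H(Z|V)=H(Y|Q,V)-H(Z|Q,V)$. By Lemma \ref{L5}, $I(P)$ and $\Gamma(P)$ are at
most the two terms in (\ref{idle}), with equality in both if $P(0)=P(1)$.

It remains to check the hypotheses of Theorem \ref{T3}(b). The outputs are conditionally
independent and $p_1\le p_2$, so $I(X;Z|Y)\le I(X;Z)\le I(X;Y)$. We may thus take $\eta=1$.
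The sum $\Gamma+I$ is maximized at $t=1/(1+m2^{-1-d})$, which is at most $2/5$ because
$d\le1$. There $\Gamma\ge\frac35\log6>\frac75\ge I$. Next, $t=1/2$ shows that the maximum
in (\ref{idle}) is at least $1$. So a maximizer satisfies $I(P)\ge1\ge H(X|Q)$, and it is
admissible by Lemma \ref{L4}(a).
\end{IEEEproof}

For example, let $m=6$ and $p_1=p_2=0.05$. Then $I(U;Y)=I(U;Z)$ for all $U$. Since
$I(U;Y)+H(Y|Z,U)\le H(Y)$, we get $R_s\le\max_P\min\{I(X;Y),H(Y)/2\}$. The maximum occurs
where the two terms are equal, and $U=X$ attains it. The bound $C_s^{out}$ is (\ref{idle})
with $h(p_1\star p_2)$ in place of $h_1+d$. Numerically,
\[
R_s\approx1.3739,\qquad C_s^f\approx1.3845,\qquad C_s^{out}\approx1.3895,\qquad
C\approx1.4005 .
\]
The zero transition probabilities of this example are not needed for the bounds to meet.

\begin{theorem}\label{T6}
In the space of all channels with $|\mathcal X|=|\mathcal Z|=3$ and $|\mathcal Y|=8$, there
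is a nonempty open set on which all $W(y,z|x)$ are positive, (\ref{cap}) holds, and
$R_s<C_s^f<C_s^{out}$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{appC}.
\end{IEEEproof}

\section{Conclusion}\label{sec7}

Help information can raise the secrecy rate of the WTC-NF above that of the secret key
scheme, although not to the value stated in \cite{DL}. The functional $\Phi$ appears in
both our lower and our upper bound, and the two meet on an open set of non-degraded
channels. In general they are separated by the constraint (\ref{flow}) and the term
$I(V;X|Q,U,Y)$. We have not determined $C_s^f$ for all channels, nor for the binary
symmetric example when it is below $C$.

\appendices
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}

\section{Proof of Theorem \ref{T2}}\label{appA}

Take a code satisfying (\ref{def}) with $\epsilon\le1/2$. Put $\Delta=H(M|Z^N)/N$ and
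$\delta=H(M|Y^N)/N$. Fano's inequality and $H(M)\le N\log|\mathcal Y|+N\delta$ give
$\delta\le(h(\epsilon)+\epsilon\log|\mathcal Y|)/(1-\epsilon)$.

Let $J$ be an independent uniform index in $\{1,\ldots,N\}$. Put $(X,Y,Z)=(X_J,Y_J,Z_J)$
and
\[
U=(J,M,Y^{J-1}),\qquad V=(J,Y^{J-1},Z_{J+1}^N),\qquad T=(J,Y^{J-1},Z^{J-1}).
\]
The channel is memoryless, so $(T,U)\to X\to(Y,Z)$. The encoder never sees the wiretapper's
outputs. Hence, given $(M,X^N,Y^N)$, the $Z_i$ are independent with laws $W(z|X_i,Y_i)$,
and so $(U,V)\to(X,Y)\to Z$. Thus $(U,X,Y,Z,V)$ has a distribution of the required form.

\emph{First term.} By the chain rule,
\begin{equation}\label{a1}
\Delta\le\tfrac1NH(M)=\tfrac1NI(M;Y^N)+\delta\le I(U;Y)+\delta .
\end{equation}

\emph{Second term.} We have
\begin{equation}\label{a2}
N(\Delta-\delta)\le H(Y^N|Z^N)=H(Z^N|Y^N)+H(Y^N)-H(Z^N).
\end{equation}
Expanding backward in time and dropping some conditions,
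\[
H(Z^N|Y^N)\le N\delta+\sum_{i=1}^NH(Z_i|M,Y^N,Z_{i+1}^N)\le N\delta+NH(Z|Y,U,V).
\]
By telescoping,
\[
H(Y^N)-H(Z^N)=\sum_{i=1}^N\big[H(Y^i,Z_{i+1}^N)-H(Y^{i-1},Z_i^N)\big]
=N[H(Y|V)-H(Z|V)].
\]
Together with (\ref{phi2}), these give $\Delta\le\Phi(U,V)+2\delta$.

\emph{Third term.} By (\ref{a1}), $I(U;Y,Z|T)=\frac1NI(M;Y^N,Z^N)\le I(U;Y)+\delta$. The
first inequality of (\ref{rho}), applied to $U$, then gives
\[
I(T;Y,Z)\ge I(U;Y,Z)-I(U;Y,Z|T)\ge(1/\rho_1-1)I(U;Y)-\delta .
\]
The second inequality of (\ref{rho}) gives
\[
I(T;Y|Z)\ge(1-\rho_2)I(T;Y,Z)\ge\kappa I(U;Y)-\delta .
\]
Also $H(Y^N|Z^N)\le NH(Y|Z,T)$. By (\ref{a1}) and (\ref{a2}),
\[
\Delta-\delta\le H(Y|Z)-I(T;Y|Z)\le H(Y|Z)-\kappa(\Delta-\delta)+\delta,
\]
so $\Delta\le H(Y|Z)/(1+\kappa)+2\delta$.

Thus $R-\epsilon\le\Delta$ exceeds the right side of (\ref{outer}) by at most $2\delta$.
Letting $\epsilon\to0$ proves the theorem.

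\section{Proof of Lemma \ref{L4}(b)}\label{appB}

For a distribution $\pi$ on $\mathcal X\times\mathcal Y$, let $\varphi_W(\pi)=H(Y)-H(Z)$,
computed under $\pi(x,y)W(z|x,y)$. If $\pi^q$ denotes $\pi$ conditioned on $Q=q$, then
\begin{equation}\label{split}
\varphi_W(\pi)=\sum_q\pi(q)\varphi_W(\pi^q)+I(Q;Y)-I(Q;Z).
\end{equation}
The last maximum in (\ref{gamma}) is the upper concave envelope of $\varphi_W$ at the point
$P(x)W(y|x)$. Near $(W_0,P_0)$ this point is interior, so the envelope has a supporting
linear function $\ell\ge\varphi_W$ there. For a maximizing $V$, every conditional law
$P(x,y|v)$ satisfies $\varphi_W=\ell$, and so maximizes $\varphi_W-\ell$. The coefficients
of $\ell$ are at least $-\log|\mathcal Z|$, and their mean under $P(x)W(y|x)$ is at most
$\log|\mathcal Y|$. Hence they are uniformly bounded near $(W_0,P_0)$.

Suppose the claim fails. Then there are $(W_k,P_k)\to(W_0,P_0)$, supporting functions
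$\ell_k$, and maximizers $\pi_k$ of $\varphi_{W_k}-\ell_k$ under which $Q$ is not constant.
Pass to a subsequence with $\ell_k\to\ell$ and $\pi_k\to\pi$. Since
$\varphi_{W_k}\to\varphi_{W_0}$ uniformly, $\pi$ maximizes $\varphi_{W_0}-\ell$.

Every maximizer of $\varphi_{W_0}-\ell$ gives positive probability to every $y$. Otherwise,
move a small mass $s$ from some $(x,y')$ to $(x,y)$. This leaves $H(Z)$ unchanged, changes
$\ell$ by $O(s)$, and raises $H(Y)$ by at least $s\log(1/s)-O(s)$, which contradicts
maximality.

Under $W_0$ the last two terms of (\ref{split}) sum to $-H(Q|Y)$. Maximality of $\pi$
therefore forces $H(Q|Y)=0$, and forces each $\pi^q$ with $\pi(q)>0$ to be a maximizer.
Each such $\pi^q$ gives positive probability to every $y$, so only one value $q_0$ of $Q$
can occur under $\pi$.

It follows that $t_k=\pi_k(Q\ne q_0)$ is positive and tends to zero, and that the
probabilities $\pi_k(y|q_0)$ are bounded away from zero for large $k$. Under
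$(\pi_k,W_k)$,
\[
I(Q;Y)\le\sum_{q\ne q_0}\pi_k(q)D\big(\pi_k(y|q)\,\|\,\pi_k(y|q_0)\big)=O(t_k).
\]
Let $\hat Q$ be the function of $Z$ that equals $Q$ under $W_0$. Then
$\alpha_k=\Pr\{\hat Q\ne q_0|Q\ne q_0\}\to1$ and $\beta_k=\Pr\{\hat Q\ne q_0\}\to0$. By
data processing, $I(Q;Z)\ge t_kD(\alpha_k\|\beta_k)$, and this binary relative entropy
tends to infinity. So $I(Q;Z)>I(Q;Y)$ for large $k$. By (\ref{split}), some $\pi_k^q$ then
has a larger value of $\varphi_{W_k}-\ell_k$ than $\pi_k$, a contradiction.

\section{Proof of Theorem \ref{T6}}\label{appC}

Consider the path of channels of Theorem \ref{T5} with $m=6$ and $p_1=p_2=p\in[0.05,0.1]$.
The main channel has rank $3$. So on and near the path the capacity achieving input $P^*$
is unique and depends continuously on $W$. The following hold along the path.
\begin{enumerate}
\item[(i)] $P^*$ has full support, and $H(X|Q)\le1<C$, where $Q$ indicates $X=*$.
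\item[(ii)] $\max_P\Gamma(P)>C$. Indeed, the constant input $*$ gives $\Gamma=\log6$.
\item[(iii)] At $P^*$, $[I(X;Y)-I(X;Z)]^++H(Y|X,Z)<\Gamma(P^*)<H(Y|Z)$.
\item[(iv)] $\Gamma(P^*)-C$ is negative at the start of the path and positive at its end.
\end{enumerate}
The first inequality in (iii) holds because $I(X;Y)=I(X;Z)$, and because
$h(p)>\log\frac1{1-p}$ gives $d>0$. For the second, (\ref{phi2}) gives
$h(p\star p)-(h_1+d)\ge I(V^*;Y|Z)$ in the binary channel. This is positive, since
$\Pr\{Y\ne Z|Z,V^*=\bot\}=p\ne p\star p$. For (iv), $(\Gamma(P^*),C)$ is approximately
$(1.225,1.400)$ at $p=0.05$ and $(1.416,1.290)$ at $p=0.1$.

By compactness, (i)--(iv) survive small perturbations of the whole path. First mix a little
uniform noise into the main channel, keeping the outputs conditionally independent. Lemma
\ref{L4}(b) now applies at every point. With (i), it gives an open set $\mathcal O$ of
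pairs $(W,P)$ in which $P$ is admissible for $W$, and $\mathcal O$ contains $(W,P^*)$ for
every $W$ on the new path. Next mix uniform noise into the wiretapper's channel, so little
that these pairs stay in $\mathcal O$. All transition probabilities are now positive. By
(iv), there is a first channel $\bar W$ on the resulting path with $\Gamma(P^*)=C$.

Fix $\eta$ satisfying (\ref{eta}) in a neighborhood of $\bar W$. At $\bar W$, the function
$I$ has zero directional derivatives at its interior maximizer $P^*$. By (ii) and
concavity, $\Gamma$ has a positive directional derivative there. Hence
\[
\max_P[\Gamma(P)+\eta I(P)]>(1+\eta)C .
\]
This inequality persists near $\bar W$, and it forces $\Gamma>C\ge I$ at each maximizer. At
$\bar W$, the only maximizer of $\min\{I,\Gamma\}$ is $P^*$. So for $W$ near $\bar W$ all
maximizers are near $P^*$, and they are admissible. By Theorem \ref{T3}(b), (\ref{cap})
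holds in a neighborhood of $\bar W$. In particular $C_s^f$ is continuous there, and it
equals $C$ at $\bar W$.

The equality $I(U;Y)=C$ forces the input to be $P^*$ and to be determined by $U$. So (iii)
gives $R_s<C$ at $\bar W$. It also gives $H(Y|Z)>C$ at $(\bar W,P^*)$. By continuity,
$R_s<C_s^f$ and $C_s^{out}=C$ in a smaller open neighborhood, in which all channels are
positive. Intersect this neighborhood with the open set $\{\Gamma(P^*)<C\}$. The
intersection is nonempty, since it contains the channels just before $\bar W$ on the path.
On it, (\ref{cap}) gives $C_s^f<C=C_s^{out}$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54,
no. 8, pp. 1355--1387, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential
messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, pp. 339--348, 1978.

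\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness
capacities for wire-tape channels with secure feedback from the decoder,'' in \emph{General
Theory of Information Transfer and Combinatorics}, LNCS 4123. Springer, 2006,
pp. 258--275.

\bibitem{AFJK} E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, ``Wiretap
channel with secure rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55,
no. 12, 2009.

\bibitem{BPS} G. Bassi, P. Piantanida and S. Shamai (Shitz), ``The wiretap channel with
generalized feedback: Secure communication and key generation,'' \emph{IEEE Trans. Inf.
Theory}, vol. 65, no. 4, 2019; arXiv:1507.07091.

\bibitem{DVLM} B. Dai, A. J. Han Vinck, Y. Luo and Z. Ma, ``Capacity-equivocation region of
a special case of wiretap channel with noiseless feedback,'' \emph{J. Commun. Netw.},
vol. 17, no. 1, 2015.

\bibitem{CPFD} L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, ``Secret
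communication over broadcast erasure channels with state-feedback,'' \emph{IEEE Trans. Inf.
Theory}, vol. 61, no. 9, 2015; arXiv:1408.1800.

\bibitem{DL} B. Dai and Y. Luo, ``An improved feedback coding scheme for the wire-tap
channel,'' arXiv:1712.04981, 2017.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with
side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1,
pp. 1--10, 1976.

\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless
broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 3, 2013.

\bibitem{GA} A. A. Gohari and V. Anantharam, ``Information-theoretic key agreement of
multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

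\bibitem{CKbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems
for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{SF} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior
matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.

\end{thebibliography}

\end{document}
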